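\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ha}{\mathsf{H}_1}
\newcommand{\re}{\rho_{\mathrm{edge}}}
\newcommand{\tW}{\widetilde W}

\title{Graph-based two-sample tests against Lipschitz alternatives:\\ the worst-case loss of the best graph is logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With repeated observations, a graph-based two-sample test has to combine many equally good similarity graphs into one weighted graph. We determine how much is lost, in the worst case, when the weights are chosen as well as possible. The sample labels are independent given the observations, and under the alternative their mean is Lipschitz with a known constant. Let $\rho^*$ be the minimax separation radius over all tests, measured in units of the noise. For every pooled sample, and for every known pooled distribution on a separable metric space, some edge-count test has radius $O(\rho^*\log(e\rho^*))$. The constant is absolute. This order is sharp for edge-count tests with the usual critical values, on any graph built without the labels. For $N$ independent observations, the worst-case loss thus has exact order $\log N$. The proof of sharpness rests on a second result: at any fixed accuracy, Boolean functions of $n$ variables with total influence at most $s$, where $s\ge1$, have metric entropy $2^{O(s)}\log(2n)$. We prove that the near-optimal graph exists, and do not give an efficient algorithm for it.
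\end{abstract}

\section{Introduction}

For networks, rankings and other non-Euclidean data, a distance is often the only structure available for comparing two samples. \citet{FR} joined the pooled observations by a minimum spanning tree (MST) and counted the edges between the samples. The generalized and weighted edge-count tests \citep{CF,CCS} refine this count, and they can be run on any similarity graph.

Repeated observations make the choice of graph hard to ignore. In a phone-call network dataset, \citet{ZC} found $p$-values from 0.004 to 0.871 on four equally optimal graphs. Building on \citet{CZ}, they replaced the single graph by the average or the union of a family of such graphs. The union did better in some of their simulations and the average in others. The best density of the graph likewise depends on the application \citep{CF}. Averaging, taking unions and changing the density are all ways of putting weights on pairs of observations. We ask how good the best weights are. Does some graph come close to the best of all tests, or is something lost by counting edges at all?

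Existing power theory mostly concerns a given graph in Euclidean space. It covers consistency \citep{HP}, efficiency and detection thresholds \citep{B19,B20,Kan}. Minimax rates for smooth Euclidean alternatives go back to \citet{Ing}. See \citet{BW} for rates that depend on the null density, \citet{KLL} for the regression form of the two-sample problem, and \citet{GBT} for tests on neighborhood graphs. In the Gaussian sequence model, quadratic tests are rate optimal on quadratically convex orthosymmetric sets \citep{Ney}, while $\ell_p$-bodies with $p<2$ call for other tests \citep{Bar,JP}. These results do not cover Lipschitz functions on a general metric space.

Let $\rho^*$ and $\re$ be the smallest radii at which Lipschitz alternatives are detected by an arbitrary test and by an edge-count test. Section \ref{sec:setup} gives the model and the class of tests. We prove the following.
\begin{enumerate}[(1)]
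\item For every pooled sample, with any pattern of ties, $\re\le C\rho^*\log(e\rho^*)$. The bound involves neither a dimension nor the number of distinct values. It is attained by treating groups of observations as if they were repeated and averaging over groupings. The same bound holds for independent draws from any known pooled distribution.
\item The logarithm is necessary in both settings. For independent draws, there are spaces on which every edge-count test with the usual critical values misses a difference of constant size, while another test detects all Lipschitz differences of size $C/\log N$.
\item At any fixed accuracy, Boolean functions of $n$ variables with total influence at most $s$, where $s\ge1$, have metric entropy $2^{O(s)}\log(2n)$.
\end{enumerate}
Result (3) is what makes (1) and (2) match. The best earlier bound known to us is $2^{O(s\log(2s))}\log(2n)$, which follows from \citet{KKLMS}. The bound in (3) is predicted by the Fourier entropy--influence conjecture of \citet{FK}. We do not prove that conjecture, since our approximating functions need not have sparse Fourier expansions.

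Section \ref{sec:upper} treats (1), Section \ref{sec:lower} treats (2) and (3), and Section \ref{sec:concl} discusses the scope of the results. The two longer proofs are in the appendices.

\section{Notations and preliminary setups}\label{sec:setup}

\subsection{Basic notations}

The pooled observations $X_1,\dots,X_N$, $N\ge4$, lie in a separable pseudo-metric space $(\X,d)$. The label $\xi_i$ is $1$ for sample 1 and $-1$ for sample 2. Given the observations, the labels are independent with means $f(X_i)$, where $f:\X\to[-1,1]$. The sample sizes $n_1,n_2$ are thus random. We treat two designs together.
\begin{itemize}
\item \emph{Fixed design.} We condition on the pooled sample. Then $\X=\{1,\dots,N\}$, $X_i=i$, and repeated observations are at distance zero. Let $\nu$ be counting measure on $\X$, and $\nu_x$ counting measure on $\X\setminus\{x\}$.
\item \emph{Random design.} The $X_i$ are independent with a known law $\mu$. Let $\nu=\nu_x=N\mu$.
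\end{itemize}
Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, and $\bar f=N^{-1}\int f\,d\nu$. The null hypothesis is that $f$ is constant. The alternative is
\[
\Ha(\rho):\quad f \text{ is 1-Lipschitz and } \|f-\bar f\|\ge\rho .
\]
Other Lipschitz constants, and H\"older exponents below one, are covered by changing $d$. If the two populations are $\mu_1,\mu_2$ and $\mu=p\mu_1+(1-p)\mu_2$, then in the random design
\[
\|f-\bar f\|^2=4Np^2(1-p)^2\int\frac{(d\mu_1-d\mu_2)^2}{d\mu}.
\]
This divergence also governs the limit of the MST edge count \citep{HP}.

Below, $C$ denotes an absolute constant that may change from line to line, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_p$ is the $L^p$ norm under a probability measure.

\subsection{Edge-count tests on weighted graphs}

A \emph{graph} is a real symmetric $N\times N$ matrix $W$ with zero diagonal, chosen without looking at the labels. Let $R_1$ and $R_2$ be the total weights of the edges within samples 1 and 2. Following \citet{ZC}, put
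\[
R_w=\frac{(n_2-1)R_1+(n_1-1)R_2}{N-2},\qquad R_d=R_1-R_2 .
\]
Let $Z_w$ and $Z_d$ be their standardizations under the permutation null, taken to be zero when the variance vanishes. The generalized statistic is $S_W=Z_w^2+Z_d^2$. Adding a constant to all weights changes neither $Z_w$ nor $Z_d$, so the weights can be made nonnegative.

Let $\tW$ be the orthogonal projection of $W$ onto the graphs with zero row sums. The off-diagonal entries of $W-\tW$ have the form $b_i+b_j$, and they contribute a constant to $R_w$ given $n_1$. The part $\tW$ contributes $\xi^\top\tW\xi/8$ to both $R_1$ and $R_2$. Computing the permutation variances gives
\begin{equation}\label{eq:Z}
Z_w=\frac{\xi^\top\tW\xi}{\sqrt{32\omega}\,\|\tW\|_F},\qquad
Z_d=\sqrt{\frac{N(N-1)}{4n_1n_2}}\sum_iu_i\xi_i,\qquad
\omega=\frac{n_1(n_1-1)n_2(n_2-1)}{N(N-1)(N-2)(N-3)},
\end{equation}
where $u$ is the centered vector of degrees, scaled to unit length.

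An \emph{edge-count test} is a test of level 0.05 that, for some graph $W$, rejects only when $S_W\ge2.7$. Since $1.645^2>2.7$, the original, weighted, generalized and max-type tests meet this rejection requirement when they use their Gaussian or $\chi^2$ critical values. This holds for averaging and for union, on any similarity graph.

Our positive results use the test that rejects when $Z_w\ge\sqrt{19}$. By Cantelli's inequality, it has level 0.05 conditionally on any pooled sample. Also $\omega\le1/6$, because $\omega$ is the probability of each of six disjoint label patterns on four observations. So this test rejects whenever
\begin{equation}\label{eq:reject}
\xi^\top\tW\xi>11\|W\|_F .
\end{equation}

\subsection{Separation radii}

The \emph{radius} of a test is the infimum of the $\rho\ge1$ for which its power is at least 0.8 throughout $\Ha(\rho)$. Let $\rho^*$ be the infimum of the radius over all tests of level 0.05, and $\re$ its infimum over edge-count tests. Since $\Ha(\rho)$ is empty for $\rho>\sqrt N$,
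\[
1\le\rho^*\le\re\le\sqrt N .
\]

\section{Power of the best graph}\label{sec:upper}

A \emph{tie pattern} $\mathcal T$ is a partition of the observations into classes of size at least two. Its graph $W_{\mathcal T}$ has weight $1/(m-1)$ on each pair within a class of size $m$, and weight zero elsewhere. Within a class, this is the averaging rule of \citet{CZ} and \citet{ZC} for $m$ copies of a value, rescaled so that each degree is one.

\begin{theorem}\label{th:upper}
For every fixed design and every random design,
\[
\re\le C\rho^*\log(e\rho^*).
\]
The bound is attained by a test that rejects when $Z_w\ge\sqrt{19}$. In the fixed design, its graph is a convex combination of the graphs $W_{\mathcal T}$, determined by the distance matrix with no tie-breaking.
\end{theorem}

\subsection{Heavy points}

Let $\F_\rho$ be the set of functions $g=f-\bar f$ with $f\in\Ha(\rho)$ and $\|g\|=\rho$. For any $f\in\Ha(\rho)$, the function $f-\bar f$ is a multiple, by a factor of at least one, of a member of $\F_\rho$.

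Let $\pi$ be a finitely supported distribution on $\F_\rho$. Each point $x$ defines a vector $v_x=(g\mapsto g(x))$ in $L^2(\pi)$. Put
\[
\Sigma_\pi(x,y)=\E_\pi\, g(x)g(y),\qquad r(x)=\Sigma_\pi(x,x)^{1/2}.
\]
The function $r$ is 1-Lipschitz, $r\le2$ and $\|r\|=\rho$. When $r(x)>0$, let
\[
B_x=\{y:\ 1/2\le r(y)/r(x)\le2,\ \ \angle(v_x,v_y)\le15^\circ\}.
\]
Under $\pi$, these points behave like copies of $x$. Given $A\ge1$, call $x$ \emph{heavy} if $r(x)>0$ and $\int_{B_x}r^2\,d\nu_x\ge A/\rho^2$.

\begin{lemma}\label{lem:heavy}
For each $A\ge1$ there is a constant $C_A$ with the following property. In either design, if $\rho\ge C_A\rho^*\log(e\rho^*)$, then for every $\pi$ the integral of $r^2\,d\nu$ over the heavy points is at least $\rho^2/2$.
\end{lemma}

Appendix \ref{app:heavy} proves the lemma. In the rest of this section, $A$ is a large absolute constant and $\rho=\max(C_A,A)\,\rho^*\log(e\rho^*)$. We may assume that $\F_\rho$ is nonempty, since otherwise $\Ha(\rho)$ is empty.

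\subsection{Proof of Theorem \ref{th:upper} for a fixed design}

Fix $\pi$. Choose a maximal family of heavy points whose sets $B_x$ are disjoint. The family is nonempty and has at most $\rho^4/A$ members, and each of its sets has at least two points. Attach every heavy point $y$ outside these sets to a chosen set that meets $B_y$. In each resulting class, any two vectors make an angle of at most $60^\circ$ and have lengths within a factor of 16. Hence $\Sigma_\pi(y,z)\ge r(y)^2/32$ within a class. By Lemma \ref{lem:heavy}, these classes contribute at least $\rho^2/64$ to $\E_\pi\, g^\top W_{\mathcal T}g$.

It remains to place the other points. A class of size $m$, in which $g$ has mean $a$, contributes
\[
\sum g_i^2-\frac m{m-1}\sum(g_i-a)^2
\]
to $g^\top W_{\mathcal T}g$, and the values of $g$ lie in an interval of length 2. If two or more points are left, they form one more class, which contributes at least $-2$. If one point is left, we add it to any class and lose at most 6. This gives a tie pattern with at most $2\rho^4/A$ classes, for which
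\[
\E_\pi\, g^\top W_{\mathcal T}g\ge\rho^2/64-6\ge\rho^2/100,\qquad \|W_{\mathcal T}\|_F\le2\rho^2/\sqrt A .
\]

The convex hull of $\{gg^\top:g\in\F_\rho\}$ is compact and consists of the matrices $\Sigma_\pi$. By the minimax theorem, some convex combination $W$ of tie pattern graphs has $\|W\|_F\le2\rho^2/\sqrt A$ and
\begin{equation}\label{eq:payoff}
g^\top Wg\ge\|g\|^2/100\qquad\text{for all } g\in\F_\rho .
\end{equation}
Among all convex combinations that satisfy \eqref{eq:payoff}, take the one of least Frobenius norm. It is unique, so it is determined by the distance matrix.

Let $f\in\Ha(\rho)$ and $g=f-\bar f$. By scaling, \eqref{eq:payoff} holds for this $g$. As $W$ is doubly stochastic, $\tW=W-(\mathbf1\mathbf1^\top-\mathrm{Id})/(N-1)$ has operator norm at most 2. Therefore $\xi^\top\tW\xi$ has mean $g^\top\tW g\ge\|g\|^2/100$, and its variance is at most
\[
4\|\tW g\|^2+2\|\tW\|_F^2\le16\|g\|^2+8\rho^4/A .
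\]
Since $\|g\|\ge\rho\ge A$, Chebyshev's inequality shows that \eqref{eq:reject} has probability at least 0.8 when $A$ is large. \qed

\subsection{Proof of Theorem \ref{th:upper} for a random design}

For $y\in B_x$ we have $\Sigma_\pi(x,y)^2\ge r(x)^2r(y)^2/2$. Lemma \ref{lem:heavy} then gives $\iint\Sigma_\pi^2\,d\nu\,d\nu\ge A/4$ for every $\pi$. Let $\Sigma$ be the element of least norm in the closure of the convex set $\{\Sigma_\pi\}$ in $L^2(\nu\otimes\nu)$. Its norm $\kappa$ is at least $\sqrt A/2$. As an integral operator, $\Sigma$ is positive semidefinite and annihilates constants. The least-norm property and scaling give
\[
\theta:=\langle g,\Sigma g\rangle\ge\kappa^2\qquad\text{for } g=f-\bar f,\ f\in\Ha(\rho).
\]

Set $W_{ij}=\Sigma(X_i,X_j)$ for $i\ne j$, and $\zeta_i=\xi_i-\bar f$. The $U$-statistic $\zeta^\top W\zeta$ has mean $(1-1/N)\theta$. Its variance is at most
\[
16\|\Sigma g\|^2+32\kappa^2\le16\kappa\theta+32\kappa^2 .
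\]
Since $\Sigma$ annihilates constants, $\E|W\mathbf1|^2=\E\|W\|_F^2\le\kappa^2$, where $|\cdot|$ is the Euclidean norm. Write $W_{ij}-\tW_{ij}=b_i+b_j$. Then $W\mathbf1=(N-2)b+(\sum_ib_i)\mathbf1$, so $|b|\le|W\mathbf1|/(N-2)$. As $\xi^\top\tW\xi=\zeta^\top\tW\zeta$,
\[
\E\big|\zeta^\top W\zeta-\xi^\top\tW\xi\big|\le4\sqrt N\;\E\Big[|b|\Big(\Big|\sum_i\zeta_i\Big|+2\Big)\Big]\le16\kappa .
\]
For large $A$, the inequalities of Markov and Chebyshev show that, with probability at least 0.8, both $\xi^\top\tW\xi\ge\theta/2-C\kappa$ and $\|W\|_F\le C\kappa$. These imply \eqref{eq:reject}. \qed

\section{Sharpness of the logarithmic factor}\label{sec:lower}

\begin{theorem}\label{th:lower}
For every sufficiently large $\lambda$ there is a fixed design with
\[
\re\ge\lambda/4\qquad\text{and}\qquad\rho^*\le C\lambda/\log\lambda .
\]
Its distinct values can be given any common multiplicity. If $\lambda^2$ is an integer, the same bounds hold for a random design on a finite metric space with $N=\lambda^2$.
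\end{theorem}

\begin{corollary}\label{cor:main}
In neither design can the factor $\log(e\rho^*)$ in Theorem \ref{th:upper} be replaced by a function of smaller order as $\rho^*\to\infty$. For all large $N$, the supremum of $\re/\rho^*$ over random designs with $N$ observations lies between $C^{-1}\log N$ and $C\log N$.
\end{corollary}

\begin{proof}
In Theorem \ref{th:lower}, $\re/\rho^*\ge C^{-1}\log\lambda$ and $\rho^*\le\lambda$, while $\rho^*\to\infty$ by Theorem \ref{th:upper}. The upper bound follows from Theorem \ref{th:upper} and $\rho^*\le\sqrt N$.
\end{proof}

The space in Theorem \ref{th:lower} is a high-dimensional grid with the maximum norm. Its coordinates give too many orthogonal alternatives for one graph to detect. The main work is to show that its Lipschitz functions are nevertheless few enough to scan over.

\subsection{Metric entropy}

For $g:\{-1,1\}^n\to\mathbb R$, let $\partial_ig(x)=(g(x)-g(x^{\oplus i}))/2$, where $x^{\oplus i}$ is $x$ with coordinate $i$ flipped. Put $I(g)=\sum_i\|\partial_ig\|_1$, under the uniform measure. If $g$ takes the values $\pm1$, this is its total influence.

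\begin{theorem}\label{th:entropy}
Let $H\ge2$, $s\ge1$ and $0<\varepsilon<1$. The set of functions $g:\{-1,1\}^n\to[-H,H]$ with $\|g\|_2\le1$ and $I(g)\le s/H$ can be covered by at most $2^B$ balls of $L^2$ radius $\varepsilon$, where
\[
B\le\exp\big(Cs\,\varepsilon^{-4}\log^5H\big)\log_2(2n).
\]
\end{theorem}

Appendix \ref{app:entropy} proves this theorem. The case $H=2$ gives result (3) of the introduction. We need the following consequence for the solid cube. \citet{Aus} showed earlier that Lipschitz functions there are close to functions of few coordinates.

\begin{corollary}\label{cor:lip}
Let $0<\sigma\le1$. The set of functions $F$ on $[0,1]^M$ that are 1-Lipschitz for the maximum norm and have $\|F\|_2\le\sigma$ can be covered by at most $2^B$ balls of $L^2$ radius $\sigma/8$, where $B\le e^{C/\sigma}\log_2(2M)$.
\end{corollary}

\begin{proof}
Let $\Pi$ be conditional expectation given the first $b=\lceil\log_2(16/\sigma)\rceil$ binary digits of each coordinate. Then $\|F-\Pi F\|_2\le\sigma/16$, and $\Pi F$ is a function of $n=Mb$ bits. Flipping digit $i$ of a coordinate keeps that coordinate in a dyadic interval of length $2^{1-i}$. Integrating the derivative over this interval gives, for any Lipschitz $G$,
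\[
I(\Pi G)\le\sum_{a}\sum_{i\ge1}2^{-i}\|\partial G/\partial x_a\|_1=\int\sum_a|\partial G/\partial x_a| .
\]
If $G$ is 1-Lipschitz, the last integrand is at most one almost everywhere.

Let $\psi_j$ be truncation to $[-2^j\sigma,2^j\sigma]$. Put $F_0=\psi_0(F)$ and $F_j=\psi_j(F)-\psi_{j-1}(F)$ for $j\ge1$. Since $|F|\le2$, we have $F=\sum_jF_j$, summed over the $j\ge0$ with $2^j\sigma<4$. Each $F_j$ is 1-Lipschitz and satisfies $|F_j|\le\min(|F|,2^j\sigma)$. For $j\ge1$ it vanishes outside $\{|F|\ge2^{j-1}\sigma\}$, a set of measure at most $4^{1-j}$. Thus $I(\Pi F_j/\sigma)\le4^{1-j}/\sigma$ for all $j$.

Apply Theorem \ref{th:entropy} to $\Pi F_j/\sigma$ with $H=2^{j+1}$, $s=2^{3-j}/\sigma$ and $\varepsilon=(j+1)^{-2}/32$. The exponent there is at most $C(j+1)^{13}2^{-j}/\sigma\le C/\sigma$. These values of $\varepsilon$ sum to less than $1/16$. Sums of centers, one for each $j$, multiplied by $\sigma$, give the cover.
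\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Let $M=\lceil\lambda^9\rceil$ and $q=\lceil\log\lambda\rceil$. Divide $[0,1]^M$ into $q^M$ equal subcubes and take the grid of their centers. In the fixed design, every grid point is observed the same number of times. In the random design, $\mu$ is uniform on the grid and $N=\lambda^2$. In both, $d$ is $\delta$ times the maximum norm, with $\delta=\lambda/\sqrt N\le1$.

\emph{A test with small radius.} Let $\sigma=C_0/\log\lambda$, where $C_0\ge4$ is a large constant. Consider the functions on the grid that are 1-Lipschitz for the maximum norm and have mean zero and $L^2$ norm $\sigma$ under the uniform distribution. Let $\mathcal D$ be a maximal set of such functions with pairwise distances above $\sigma$.

Each member has a 1-Lipschitz extension to the cube. On each subcube, the extension is within $1/(2q)\le\sigma/8$ of its central value. So the extensions have norm at most $2\sigma$ and are more than $3\sigma/4$ apart. Corollary \ref{cor:lip}, applied with $2\sigma$, gives $\log_2|\mathcal D|\le\lambda\log_2(2M)$.

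Reject when
\[
\max_{h\in\mathcal D}\sum_i\xi_ih(X_i)\ge\sqrt{2N\log(20|\mathcal D|)} .
\]
Each sum has independent terms in $[-1,1]$ and mean $\langle f-\bar f,h\rangle$. By Hoeffding's inequality, the level is at most 0.05. If $f\in\Ha(\sigma\lambda)$, then $F=(f-\bar f)/\delta$ has $\|F\|_2\ge\sigma$, and some $h\in\mathcal D$ is within $\sigma$ of $\sigma F/\|F\|_2$. For this $h$ the mean is at least $N\delta\sigma^2/2=\sqrt N\lambda\sigma^2/2$. The threshold is $O(\sqrt{N\lambda\log\lambda})$, so the power tends to one uniformly. Hence $\rho^*\le\sigma\lambda$.

\emph{Edge-count tests.} The functions $f_a(x)=\delta(x_a-1/2)$, $a=1,\dots,M$, are centered and orthogonal, with $\lambda/4\le\|f_a\|\le\lambda$. They belong to $\Ha(\lambda/4)$. Draw $a$ uniformly, and use a low-degree likelihood ratio calculation \citep[see][]{KWB}.

Given the observations, the density of the labels relative to independent fair signs has Fourier coefficients $M^{-1}\sum_a\prod_{i\in S}f_a(X_i)$. Let $\Delta^2$ be the sum of their squares over $1\le|S|\le4$. In both designs,
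\[
\E\Delta^2\le\sum_{k=1}^4\frac1{M^2}\sum_{a,a'}\langle f_a,f_{a'}\rangle^k\le\frac{4\lambda^8}M\to0 .
\]
In the fixed design, this follows by enlarging the sum over sets of size $k$ to a sum over all $k$-tuples. In the random design, it follows from independence.

For any graph $W$, let $Z_1=\sum_iu_i\xi_i$ and $Z_2=\xi^\top\tW\xi/(\sqrt2\|\tW\|_F)$, each taken to be zero in the degenerate case. Under fair signs, each has second moment at most 1 and, by Bonami's inequality, fourth moment at most 81 \citep[Chapter 9]{OD}. Their squares have degree at most four. By Cauchy--Schwarz, under the mixture,
\[
\E(Z_1^2+Z_2^2)\le2+18\,\E\Delta=2+o(1).
\]
Also $\E(\sum_i\xi_i)^2\le N$, so $n_1/N\to1/2$ in probability. By \eqref{eq:Z} and Markov's inequality,
\[
\PP(S_W\ge2.7)\le2/2.6+o(1)<0.8
\]
for large $\lambda$, uniformly over all ways of choosing $W$. So every edge-count test has power below 0.8 at some $f_a$, and $\re\ge\lambda/4$. \qed

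\section{Conclusion}\label{sec:concl}

Averaging over ties was introduced to make edge-count tests well defined. When the tie pattern itself is averaged over, the same rule comes within a factor $O(\log(e\rho^*))$ of the best test against Lipschitz alternatives, on every pooled sample. No other choice of graph improves this order in the worst case.

The graph in Theorem \ref{th:upper} depends on the Lipschitz constant and, in the random design, on the pooled distribution. The level of the test depends on neither. We have not shown that the graph can be computed efficiently. Theorem \ref{th:lower} does not cover graphs learned from some of the labels, or calibrations that reject with $S_W<2.7$. Its fixed design has exponentially many distinct values, so the worst-case loss as a function of that number remains open.

\appendix

\section{Proof of Lemma \ref{lem:heavy}}\label{app:heavy}

If the heavy points carry little mass, we build many Lipschitz functions with disjoint supports and give them random signs. The use of a rectangular subproblem follows \citet{DLM}. Obtaining disjoint supports from a random partition of an embedding follows \citet{LOT}. Our partition is a variant of the Poisson functional representation of \citet{LE}.

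\begin{lemma}\label{lem:partition}
Fix $\pi$ and an integer $\ell\ge1$, and let $\Lambda=1000\ell$. There is a random countable Borel partition $\cP$ of $\X$ such that, for every $x$ with $r(x)>0$, the cell $\cP(x)$ containing $x$ satisfies:
\begin{enumerate}[(i)]
\item $d(x,\X\setminus\cP(x))\ge r(x)/\Lambda$ with probability at least $3/4$;
\item $\PP(y\in\cP(x))\le0.99^\ell$ for every $y\notin B_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may make $\pi$ symmetric under $g\mapsto-g$, since this leaves $\Sigma_\pi$ unchanged. Let $(t_k,g_k)$, $t_1<t_2<\cdots$, be a Poisson process with intensity $2\,dt\otimes\pi$ on $(0,\infty)\times\F_\rho$. Define scores $Y_k(x)=g_k(x)_+/\sqrt{t_k}$. The \emph{winner} at $x$ is the first index with the largest score.

Fix $x$ with $r(x)>0$. The pairs $(r(x)^2/Y_k(x)^2,g_k)$ with $Y_k(x)>0$ form a unit-rate Poisson process with independent marks of law
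\[
\pi_x(dg)=2g(x)_+^2\,\pi(dg)/r(x)^2 .
\]
Hence the winner's mark has law $\pi_x$. If $r(y)>0$, the probability that $x$ and $y$ have the same winner is at most
\[
\sum_g\min(\pi_x(g),\pi_y(g))\le\frac{2\,\E_\pi\, g(x)_+g(y)_+}{r(x)r(y)}
=\frac{\E_\pi(g(x)g(y))_+}{r(x)r(y)}\le\frac{1+\cos\angle(v_x,v_y)}2 .
\]
The two largest scores at $x$ are $r(x)/\sqrt{\tau_1}$ and $r(x)/\sqrt{\tau_2}$, where $\tau_1<\tau_2$ are the first two arrival times. The ratio $\tau_1/\tau_2$ is uniform and independent of $\tau_2$. So the probability that the winner leads by at most $\eta r(x)$ is
\[
\PP\big(\tau_1/\tau_2\ge(1+\eta\sqrt{\tau_2})^{-2}\big)\le2\eta\,\E\sqrt{\tau_2}\le3\eta .
\]

Now condition on $t_1>1/400$. This increases probabilities by a factor of at most $e^{1/200}$ and makes all scores 20-Lipschitz. Points whose vectors make an angle above $15^\circ$ then have the same winner with probability at most 0.99.

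Take $\ell$ independent copies of the conditioned process and an independent uniform $U\in[0,1]$. Two points with $r>0$ share a cell if they have the same winner in every copy and the same value of $\lfloor\log_2r+U\rfloor$. The set $\{r=0\}$ is a separate cell. This gives (ii).

If the winner at $x$ leads by more than $40r(x)/\Lambda$, it wins throughout the ball of radius $r(x)/\Lambda$ about $x$. On that ball, $r$ lies between $(1-1/\Lambda)r(x)$ and $(1+1/\Lambda)r(x)$. So (i) fails with probability at most
\[
e^{1/200}\,\frac{120\ell}\Lambda+\log_2\frac{1+1/\Lambda}{1-1/\Lambda}<\frac14 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:heavy}]
Let $\rho\ge1$, and suppose that the points that are not heavy carry at least half of $\int r^2d\nu$. Apply Lemma \ref{lem:partition} with $\ell=\lceil A+400\log\rho\rceil$, so that $0.99^\ell\le\rho^{-4}$. If $r(x)>0$ and $x$ is not heavy, then
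\[
\E\int_{\cP(x)}r^2\,d\nu_x\le A/\rho^2+\rho^{-2}\le2A/\rho^2 .
\]
Call $x$ \emph{good} if $d(x,\X\setminus\cP(x))\ge r(x)/\Lambda$ and $\int_{\cP(x)}r^2d\nu_x\le8A/\rho^2$. Each point just considered is good with probability at least $1/2$. Fix a partition in which the integral of $r^2d\nu$ over the good points is at least $\rho^2/4$.

On the cells that contain a good point, define
\[
h(x)=\tfrac12\min\{d(x,\X\setminus\cP(x)),\ r(x)/\Lambda\},
\]
and let $h=0$ elsewhere. Then $0\le h\le1$ and $\|h\|^2\ge\rho^2/(16\Lambda^2)$. Give the cells $K$ independent fair signs $\epsilon_K$, and let $f_\epsilon=\epsilon_Kh$ on $K$. Every $f_\epsilon$ is 1-Lipschitz, because $h$ is 1-Lipschitz within each cell and $h(x)+h(y)\le d(x,y)$ across cells.

If $x_0\in K$ is good, then in both designs
\[
\int_K\int_Kr(x)^2r(y)^2\,d\nu_x(y)\,d\nu(x)\le2\int_Kr^2\,d\nu\int_Kr^2\,d\nu_{x_0}.
\]
In the fixed design, the reason is that one of any two distinct points differs from $x_0$. Consequently
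\[
J:=\sum_K\int_K\int_Kh(x)^2h(y)^2\,d\nu_x(y)\,d\nu(x)\le\frac{16A}{(2\Lambda)^4}\le1 .
\]

Let $L$ be the likelihood ratio of the mixture over $\epsilon$ against $f=0$. In the fixed design,
\[
\E_0L^2=\prod_K\sum_{k\ge0}e_{2k}\big((h_i^2)_{i\in K}\big)\le e^{J/2},
\]
where $e_k$ is the $k$th elementary symmetric polynomial and we used $e_{2k}\le e_2^k/k!$. In the random design,
\[
\E_0L^2=\E\Big(1+\frac1N\sum_K\epsilon_K\int_Kh^2\,d\nu\Big)^N\le\prod_K\cosh\Big(\int_Kh^2\,d\nu\Big)\le e^{J/2}.
\]
Hence every test of level 0.05 has average power at most $0.05+\frac12(e^{1/2}-1)^{1/2}<0.5$.

By Cauchy--Schwarz, $\E N\bar f_\epsilon^{\,2}=N^{-1}\sum_K(\int_Kh\,d\nu)^2\le1+\sqrt J\le2$. So $\|f_\epsilon-\bar f_\epsilon\|^2\ge\|h\|^2-20$ with probability at least 0.9. If $\|h\|^2-20>\rho^{*2}$, some test of level 0.05 would have average power at least 0.72. Therefore $\|h\|^2\le21\rho^{*2}$, and
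\[
\rho\le19\Lambda\rho^*\le CA\rho^*\log(e\rho).
\]
Since $\log(e\rho)\le2\sqrt\rho$, this first gives $\rho\le(2CA\rho^*)^2$. Substituting that into the logarithm gives $\rho<C_A\rho^*\log(e\rho^*)$ for a suitable $C_A\ge1$.
\end{proof}

\section{Proof of Theorem \ref{th:entropy}}\label{app:entropy}

Here a \emph{random function} is a random element, with finitely many possible values, of $L^2$ of a finite probability space. A \emph{codebook of $B$ bits} is a set of at most $2^B$ functions. Define
\[
D_g(B)=\min_{|\mathcal C|\le2^B}\E\min_{h\in\mathcal C}\|g-h\|_2^2,\qquad\Gamma_T(g)=\int_0^TD_g(2^c)\,dc .
\]
The function $D_g$ is nonincreasing and at most $\E\|g\|_2^2$. We show that $\Gamma_T$ is nearly subadditive on product spaces, and then repeatedly split the variables in half.

\subsection{Product spaces}

As in a product code, a matrix whose rows and columns have short descriptions can be recovered from a few columns. Losing a constant factor at this step would spoil the recursion. We avoid that loss by combining many accuracies, in the manner of \citet{Smo}.

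\begin{lemma}\label{lem:product}
Let $T\ge2$, and let $g$ be a random function on a product $\Omega_1\times\Omega_2$, with $|g|\le T$ and $\E\|g\|_2^2\le1$. Let $(X,Y)$ be an independent point drawn from the product measure. Let $g_1=g(\cdot,Y)$ and $g_2=g(X,\cdot)$ be the random row and column, and put $G=\Gamma_T(g_1)+\Gamma_T(g_2)$. Then
\[
\sqrt{\Gamma_T(g)}\le\sqrt G+C(1+G)^{1/4}\log T .
\]
\end{lemma}

\begin{proof}
Put $\ell=\lceil10\log_2T\rceil$, $\beta=2^\ell$, $m=\lfloor T/\ell\rfloor$ and $w=\lceil\sqrt{1+G}\rceil$. In this proof, norms and projections are those of $L^2$ of the triple $(g,X,Y)$. The index $j$ ranges over the integers with $0\le jw\le m$.

\emph{Columns.} For each $i\le j$, take an optimal codebook of $\beta^{iw}$ bits for $g_2$ and the codeword nearest to $g_2$. Let $V_j$ record these codewords. It is a function of $(g,X)$ with at most $2\beta^{jw}$ bits. Let $Q_j$ be conditional expectation given $(V_j,Y)$. Put $Q_{-1}=0$ and $u_j=(Q_j-Q_{j-1})g$. The $u_j$ are orthogonal and bounded by $2T$. Since $\|g-Q_jg\|^2\le D_{g_2}(\beta^{jw})$,
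\begin{equation}\label{eq:col}
\sum_jj\|u_j\|^2\le\sum_j\|g-Q_jg\|^2\le1+\frac{\Gamma_T(g_2)}{\ell w}.
\end{equation}

\emph{Rows.} For $a=1,\dots,m$ we construct a function $U_a$ of $(g,Y)$ with at most $2\beta^a$ bits, and let $P_a$ be conditional expectation given $(U_a,X)$. Start with $U_0$ constant and $P_0=0$.

The row of $P_{a-1}u_j$ is determined by $U_{a-1}$, so it lies in a fixed list of at most $2^{2\beta^{a-1}}$ functions on $\Omega_1$. Sample $\beta^a$ independent points of $\Omega_1$. Define $\tilde u_{a,j}$ row by row, as the member of the list with the least squared error against the row of $u_j$ at these points. By Hoeffding's maximal inequality, the expected excess error over the best member of the list is at most $CT^2\beta^{-1/2}$. We may therefore fix the points so that
\begin{equation}\label{eq:erm}
\|u_j-\tilde u_{a,j}\|^2\le\|u_j-P_{a-1}u_j\|^2+CT^{-3}.
\end{equation}
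Let $U_a$ record $U_{a-1}$, the rows of all the $\tilde u_{a,j}$, and the codeword nearest to $g_1$ in an optimal codebook of $\beta^a$ bits. This takes at most $2(m+2)\beta^{a-1}+\beta^a\le2\beta^a$ bits.

The differences $\Delta_a=P_a-P_{a-1}$ are mutually orthogonal projections, and $\|g-P_ag\|^2\le D_{g_1}(\beta^a)$. Since $\tilde u_{a,j}$ lies in the range of $P_a$, \eqref{eq:erm} and Pythagoras' theorem give
\begin{equation}\label{eq:sandwich}
\|P_au_j-\tilde u_{a,j}\|^2\le\|\Delta_au_j\|^2+CT^{-3}.
\end{equation}
Moreover, $\tilde u_{a,j}$ is determined on all of $\Omega_1\times\Omega_2$ by the $\beta^a$ sampled columns of $u_j$. These are determined by $\beta^a$ values of $V_j$, which take at most $2\beta^{a+jw}$ bits.

\emph{Combination.} For $c=1,\dots,m$, put
\[
h_c=\sum_{jw<c}P_{c-jw}u_j,\qquad\tilde h_c=\sum_{jw<c}\tilde u_{c-jw,j}.
\]
The random function $\tilde h_c$ takes at most $2(m+1)\beta^c\le\beta^{c+1}$ bits, so
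\begin{equation}\label{eq:gamma}
\Gamma_T(g)\le2\ell+\ell\sum_{c=1}^m\|g-\tilde h_c\|^2 .
\end{equation}
Rearranging $h_c$ gives the orthogonal decomposition
\[
g-h_c=(g-P_cg)+\sum_{a=1}^c\Delta_a\big(g-Q_{\lfloor(c-a)/w\rfloor}g\big).
\]
Sum the squared norms over $c$. For each fixed value of $c-a$, use $\sum_a\|\Delta_av\|^2\le\|v\|^2$. By \eqref{eq:col},
\[
\sum_c\|g-h_c\|^2\le\sum_cD_{g_1}(\beta^c)+w\sum_j\|g-Q_jg\|^2\le G/\ell+w .
\]
By Minkowski's inequality, \eqref{eq:sandwich}, Cauchy--Schwarz and \eqref{eq:col},
\[
\Big(\sum_c\|h_c-\tilde h_c\|^2\Big)^{1/2}\le\sum_j\big(\|u_j\|^2+CT^{-2}\big)^{1/2}\le C+\Big[\Big(1+\frac G{\ell w}\Big)(1+\log T)\Big]^{1/2}.
\]
Inserting both bounds in \eqref{eq:gamma} yields
\[
\sqrt{\Gamma_T(g)}\le\sqrt{G+\ell w}+C\sqrt\ell+\sqrt{(\ell+G/w)(1+\log T)} .
\]
The choices of $\ell$ and $w$ give the claim.
\end{proof}

\subsection{Splitting the variables}

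Fix $H\ge2$ and put $L=\log_2H$. For $t\ge1$, let $\cG(t)$ be the class of random functions $g:\{-1,1\}^n\to[-H,H]$, for any $n$, such that
\[
\E\|g\|_2^2\le1,\qquad\E I(g)\le t,\qquad\E\sum_S\binom{|S|}4\hat g(S)^2\le t^4 .
\]
Here the $\hat g(S)$ are the Fourier coefficients. Define
\[
\gamma(t)=\sup_{g\in\cG(t)}\int_0^\infty D_g\big(2^c\log_2(2n)\big)\,dc .
\]

\begin{lemma}\label{lem:gamma}
If $t\ge1$ is a power of two, then $\gamma(t)\le CtL^5$.
\end{lemma}

\begin{proof}
Let $g\in\cG(t)$.

\emph{Step 1: a crude bound.} This step is the junta argument of \citet{Fri}. Let $p\ge4L$ be an integer and $k=2^{9p}$. Let $J$ consist of the $\min(k,n)$ coordinates with the largest $\|\partial_ig\|_1$. The Bonami--Beckner inequality states that $\sum_{|S|\le p}\hat v(S)^2\le3^p\|v\|_{4/3}^2$ for every function $v$ \citep[Chapter 9]{OD}. Applying it to $\partial_ig$ for $i\notin J$ gives
\[
\sum_{S\not\subset J,\ |S|\le p}\hat g(S)^2\le\min\big\{H^2,\ 3^pH^{1/2}I(g)^{3/2}k^{-1/2}\big\}\le2^{-p}HI(g),
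\]
where we used $\min(x,y)\le x^{1/3}y^{2/3}$. Therefore
\begin{equation}\label{eq:junta}
\E\sum_{S\not\subset J\text{ or }|S|>p}\hat g(S)^2\le2^{-p}Ht+t^4\Big/\binom{p+1}4\le\frac{Ct^4}{p^4}.
\end{equation}
The rest of the expansion lies in a ball of radius $H$ and dimension at most $2^{10p^2}$. Naming $J$ and a point of a $2^{-p}$-net of this ball takes at most $2^{11p^2}\log_2(2n)$ bits. Together with $D_g\le1$, this gives
\begin{equation}\label{eq:crude}
D_g\big(2^c\log_2(2n)\big)\le\min\{1,\ C(tL)^4/c^2\}\qquad(c>0).
\end{equation}
In particular, $\gamma(1)\le CL^2$.

\emph{Step 2: fixing the number of variables.} Let $t\ge2$, $T=(tH)^4$ and $p=\lceil4t^2H\rceil$, with $k$ and $J$ as above. Then $k\ge TH^2$. Let $g_J$ be the average of $g$ over the coordinates outside $J$. By \eqref{eq:junta}, $\E\|g-g_J\|_2^2\le C/T$. Put $n'=k^7$, and rename the variables of $g_J$ by a uniformly random injection $\iota:J\to\{1,\dots,n'\}$. The result $g'$ belongs to $\cG(t)$, and its law is invariant under permutations of the $n'$ variables. We claim that
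\begin{equation}\label{eq:reduce}
D_g\big(CTB\log_2(2n)\big)\le D_{g'}(B)+C/T\qquad(B\ge1).
\end{equation}

Take an optimal codebook of $B$ bits for $g'$, with codewords bounded by $H$. For a codeword $h$, let
\[
A_h=\Big\{i:\ \sum_{S\ni i,\ |S|\le k}\hat h(S)^2\ge k^{-3}\Big\}.
\]
Then $|A_h|\le H^2k^4\le k^5$. Given $g$, the probability that $|\iota(J)\cap A_h|\ge z$ is at most $k^z(k^5/n')^z=k^{-z}$ for each integer $z\ge1$. Take $z=\lceil B\rceil+1$. Outside an event of probability $1/k$, we have $|\iota(J)\cap A_h|\le2B$ for all codewords.

Let $h$ be the codeword nearest to $g'$, and let $h_0$ be its average over the coordinates outside $\iota(J)\cap A_h$. The Fourier coefficients of $h-h_0$ on subsets of $\iota(J)$ have squares summing to at most $k\cdot k^{-3}$. Since $\|h_0\|_2\le\|h\|_2$,
\[
\|g'-h_0\|_2^2\le\|g'-h\|_2^2+2H/k .
\]
Move $h_0$ back to the original variables. It depends only on coordinates in $J$, so its squared distance from $g$ is $\|g-g_J\|_2^2+\|g'-h_0\|_2^2$. Outside the exceptional event, it is specified by $h$ and at most $2B$ pairs $(i,\iota(i))$. On that event use the zero function, at an expected cost of at most $H^2/k$. There are at most $2^B(nn'+1)^{2B}+1$ possible outputs, and $\log_2n'\le CT$. This proves \eqref{eq:reduce}.

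Integrate \eqref{eq:reduce}, and use \eqref{eq:crude} for $c>T$. We obtain
\begin{equation}\label{eq:transfer}
\int_0^\infty D_g\big(2^c\log_2(2n)\big)\,dc\le\Gamma_T(g')+C\log T .
\end{equation}

\emph{Step 3: recursion.} Split the $n'$ variables into two equal halves, and let $g'_1,g'_2$ be the random row and column of $g'$. By permutation invariance, $\E I(g_i')\le t/2$. A uniformly random set of four variables lies in a given half with probability at most $1/16$, so Parseval's identity gives $\E\sum_S\binom{|S|}4\hat g_i'(S)^2\le(t/2)^4$. Hence $g_i'\in\cG(t/2)$, and
\[
\Gamma_T(g_i')\le\gamma(t/2)+\log_2\log_2n'\le\gamma(t/2)+C\log T .
\]
Lemma \ref{lem:product} and \eqref{eq:transfer} now give
\[
\sqrt{\gamma(t)}\le\sqrt{2\gamma(t/2)}+C\big(1+\gamma(t/2)\big)^{1/4}(\log T)^{5/4}.
\]
Put $y_j=\max\{1,2^{-j}\gamma(2^j)\}^{1/4}$. The last display, with $t=2^j$, implies
\[
y_j^2\le y_{j-1}^2+Cy_{j-1}2^{-j/4}(j+L)^{5/4},\qquad\text{and so}\qquad y_j\le y_{j-1}+C2^{-j/4}(j+L)^{5/4}.
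\]
Since $y_0\le CL^{1/2}$, summing gives $y_j\le CL^{5/4}$ for all $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:entropy}]
Let $\mathcal S$ be a maximal subset of the class with pairwise distances above $\varepsilon$. It is finite, and the balls of radius $\varepsilon$ about its members cover the class. Let $g$ be uniform on $\mathcal S$. Choose a power of two $t$ between $64s/\varepsilon^2$ and $128s/\varepsilon^2$, and let $g^\circ$ have Fourier coefficients $e^{-|S|/t}\hat g(S)$.

The map $g\mapsto g^\circ$ is an average over random sign flips. It therefore does not increase the supremum norm, the $L^2$ norm or $I$. Also $\binom z4e^{-2z/t}\le t^4$ for all integers $z\ge0$. Thus $g^\circ\in\cG(t)$. Since $\sum_S|S|\hat g(S)^2=\sum_i\|\partial_ig\|_2^2\le HI(g)\le s$, we have
\[
\|g-g^\circ\|_2^2\le s/t\le\varepsilon^2/64 .
\]
By monotonicity and Lemma \ref{lem:gamma}, $D_{g^\circ}(2^c\log_2(2n))\le\gamma(t)/c\le\varepsilon^2/64$ for $c=Cs\varepsilon^{-4}L^5$. With $B=2^c\log_2(2n)$, it follows that $D_g(B)\le\varepsilon^2/16$.

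By Markov's inequality, at least three quarters of the members of $\mathcal S$ are within $\varepsilon/2$ of a codeword. No codeword is that close to two members. Hence $|\mathcal S|\le2^{B+1}$.
\end{proof}

\end{document}
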